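\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rev}{\textnormal{Rev}}
\newcommand{\SRev}{\textnormal{SRev}}
\newcommand{\BRev}{\textnormal{BRev}}
\newcommand{\Gap}{\textnormal{Gap}}
\newcommand{\PI}{\textnormal{PI}}
\newcommand{\ALG}{\textnormal{ALG}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Which Graphical Dependencies Are Hard?\\ Mechanisms and Prophet Inequalities via Edge Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for simple auctions and prophet inequalities under Markov Random Fields grow with the maximum weighted degree. Already on a star they are linear in the number $n$ of items. We ask what can be guaranteed on a \emph{given} weighted interaction graph.

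\medskip
We show that the answer is governed by edge connectivity. Let $\lambda_k$ be the largest $L$ such that some $k$ vertices are pairwise $L$-edge-connected. On every graph, $\max\{\SRev,\BRev\}$ is an $O(1+\lambda_2)$-approximation for a subadditive buyer, and there is an $O(1+\max_k\min\{k,\lambda_k\})$-competitive prophet inequality. Both ratios are thus constant on forests with bounded edge weights, whatever the degrees. If every cut has weight zero or at least $10\ln n$, the prophet bound is tight for that very graph. Under the same condition, and up to factors polylogarithmic in the gap, the worst revenue gap is $1+\max_k\lambda_k^{(k-1)/(k+1)}$ for additive and unit-demand buyers and $1+\max_k\lambda_k^{1-2^{1-k}}$ for subadditive buyers. On arbitrary graphs, the prophet, additive and unit-demand formulas hold with bond percolation in place of cuts, up to rescaling the weights by a factor logarithmic in the value of the formula.
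\end{abstract}

\section{Introduction}

A graphical model says which random variables interact and how strongly. In stochastic optimization, this information has mostly been used through one number, the largest total interaction at a vertex. That number is large in some of the most familiar models, such as a taxonomy of products, or many goods tied to one market condition. We study how the graph itself determines the difficulty of two classic problems.

\medskip
\noindent\textbf{Auction Design.} A seller offers $n$ items to one buyer whose valuation comes from a known distribution. For independent items, the better of item pricing ($\SRev$) and grand-bundle pricing ($\BRev$) earns a constant fraction of the optimal revenue $\Rev$. This holds for unit-demand \cite{CMS}, additive \cite{BILW} and subadditive \cite{RW} buyers. For correlated items no fraction can be guaranteed \cite{BCKW}, even when $n=2$ \cite{HN}.

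\medskip
\noindent\textbf{Prophet Inequality.} An algorithm sees $n$ nonnegative random values one at a time and may stop at one of them. It can earn half of the expected maximum if they are independent \cite{SC}, but only a $1/n$ fraction in general \cite{HK}.

\medskip
\noindent\textbf{Markov Random Fields.} Cai and Oikonomou \cite{CO} studied both problems for a Markov Random Field (MRF) of maximum weighted degree $\Delta$. Livanos, Patton and Singla \cite{LPS} improved their exponential bounds to $O(1+\Delta)$, and showed on a path that the prophet bound is the best possible function of $\Delta$. This tells us that \emph{some} graph of large degree is hard. It leaves the following question.

\begin{quote}
\emph{Given the weighted interaction graph, how much can simple mechanisms and online algorithms lose?}
\end{quote}

\subsection{Our Results and Techniques}

Let $G$ be a hypergraph on $[n]$, $n\ge2$, with weights $w_e>0$. An MRF is \emph{on $G$} if its edge potentials satisfy $|\psi_e|\le w_e$. Its finite type spaces and its vertex potentials are arbitrary. For a class of valuations, $\Gap(G)$ is the supremum of $\Rev/\max\{\SRev,\BRev\}$ over instances on $G$. Likewise, $\PI(G)$ is the supremum of the ratio between the prophet and the best online algorithm.

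Let $\lambda(i,j)$ be the minimum weight of a cut separating $i$ from $j$. The \emph{connectivity profile} $\lambda_2\ge\dots\ge\lambda_n$ is given by
\[
\lambda_k=\max_{|T|=k}\ \min_{i\ne j\in T}\lambda(i,j).
\]
Our upper bounds apply to all hypergraphs. Our lower bounds in terms of cuts apply when $G$ is \emph{cohesive}: it is a simple graph, and each cut has weight $0$ or at least $10\ln n$. Examples are all graphs with edge connectivity at least $10\ln n$, and all graphs whose edge weights are that large. Hidden constants are absolute throughout.

\medskip
\noindent\textbf{Auction Design.} Our first result replaces degree by connectivity.

\begin{theorem}\label{thm:linear}
For a subadditive buyer whose valuation is given by an MRF on a weighted hypergraph, $\Rev\le(8\lambda_2+10)\cdot\BRev+4\cdot\SRev$.
\end{theorem}

On a forest, $\lambda_2$ is the largest edge weight. In general $\lambda_k$ is at most the $k$-th largest of the degrees $\sum_{e\ni i}w_e$, so a single hub costs nothing.\footnote{The largest of these degrees equals $\Delta$ for Ising models. For other MRFs $\Delta$ can be smaller, since it takes the maximum over types after summing the potentials.} The exact gap also depends on \emph{how many} items are well connected. Put $d_k=k$ for additive and unit-demand buyers, and $d_k=2^k-1$ for subadditive buyers. For a profile $\mu=(\mu_2,\dots,\mu_n)$, define
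\[
\alpha_k=\frac{d_k-1}{d_k+1},\qquad \Phi(\mu)=1+\max_{k}\mu_k^{\alpha_k},\qquad \Lambda(\mu)=\min\{d_n,\ \ln(3+\mu_2)\}.
\]

\begin{theorem}\label{thm:gap}
For additive, unit-demand and subadditive buyers, every weighted hypergraph has $\Gap(G)=O(\Lambda(\lambda)^3\,\Phi(\lambda))$. Every cohesive graph has $\Gap(G)=\Omega(\Phi(\lambda)/\Lambda(\lambda)^5)$.
\end{theorem}

Since $\Lambda=O(1+\log\Phi)$, this determines the gap of each cohesive graph up to a factor polylogarithmic in that gap.

\medskip
\noindent\textbf{High-level Technique.} Call the classes of items that no cut of weight at most $\theta$ separates the \emph{blocks} at level $\theta$. We show that when the buyer's total value exceeds $e^{8\theta}\BRev$, essentially all of it lies in one block. Thus the larger the value, the smaller the group of items on which a complex menu can screen the buyer. A volume argument bounds the gain from screening within a block. For the lower bound, we show that well-connected items can be made to share a random symbol, with the rest of the graph acting as the wire.

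\medskip
\noindent\textbf{Prophet Inequality.} For stopping, the relevant statistic of a profile is $\kappa(\mu)=\max_k\min\{k,\mu_k\}$.

\begin{theorem}\label{thm:prophet}
Every weighted hypergraph has $\PI(G)\le 6\kappa(\lambda)+5$. Every cohesive graph has $\PI(G)=\Theta(1+\kappa(\lambda))$. The latter statement becomes false if $10\ln n$ is replaced by $\frac15\ln n$ in the definition of cohesion.
\end{theorem}

For example, a graph has $k\lambda_k\le2\sum_e w_e$ for all $k$, and hence $\PI(G)=O(1+\sqrt{\sum_e w_e})$.

\medskip
\noindent\textbf{Arbitrary Graphs.} Without cohesion, cuts can overestimate dependence, because correlation decays along long thin paths. Percolation accounts for this. Delete each edge $e$ independently with probability $e^{-w_e}$, and let
\[
\rho(i,j)=-\ln\Pr[\,i\text{ and }j\text{ are disconnected}\,]\ \le\ \lambda(i,j).
\]
Let $\rho_k$ be the largest $\theta$ for which the graph of pairs with $\rho(i,j)\ge\theta$ has a component with at least $k$ vertices. Write $\gamma G$ for $G$ with its weights multiplied by $\gamma$.

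\begin{theorem}\label{thm:perc}
Let $G$ be any weighted graph, with percolation profile $\rho$. With $\gamma=\lceil\log_2(2+\kappa(\rho))\rceil$,
\[
\PI(G/4)\le3\kappa(\rho)+5\qquad\text{and}\qquad \PI(\gamma G)=\Omega(1+\kappa(\rho)).
\]
For additive and unit-demand buyers, with $\gamma=\lceil\log_2(2+\rho_2)\rceil$,
\[
\Gap(G/4)=O(\Lambda(\rho)^3\,\Phi(\rho))\qquad\text{and}\qquad \Gap(\gamma G)=\Omega(\Phi(\rho)/\Lambda(\rho)^5).
\]
\end{theorem}

Here the upper and lower bounds concern different scalings of $G$. We do not know whether $\gamma$ can be made constant, or whether the revenue upper bound extends to subadditive buyers.

\subsection{Further Related Work}

\noindent\textbf{MRF Dependencies.} The closest work is \cite{LPS}. We use its marginal mechanism lemma and adapt its random-coloring coupling. Cai and Oikonomou \cite{CO} prove a revenue gap of $\Omega(\Delta^{1/7})$ by modifying a construction of Hart and Nisan \cite{HN}, and our hard menus follow the scheme of \cite{BCKW,HN} too. Gao, Gergatsouli, Patton and Singla \cite{GGPS} obtain ratios linear in $\Delta$ for online allocation and covering. We know of no earlier bounds for these problems in terms of cuts or percolation, and no earlier lower bounds that hold graph by graph.

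\medskip
\noindent\textbf{Pairwise Independence.} Caragiannis, Gravin, Lu and Wang \cite{CGLW} give a constant prophet inequality for pairwise independent values. Correa et al.\ \cite{CFJ} deduce a ratio linear in the chromatic number of the graph of dependent pairs. For a connected MRF that graph is typically complete. Our Lemma~\ref{lem:stop} is an approximate version of their argument.

\medskip
\noindent\textbf{Percolation.} Comparing two samples of a Gibbs measure, and swapping them on clusters, are established methods in statistical physics \cite{vdB,She}. So is the random-cluster representation of the Ising model \cite{Gri}. We use the former for upper bounds and the latter for lower bounds.

\section{Model and Structural Lemmas}

\subsection{Markov Random Fields and Auctions}

An MRF on $G$ is a random vector $t$ in a product of finite sets $\Omega_1\times\dots\times\Omega_n$, with
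\[
\Pr[t=s]\propto\exp\Big(\sum_i\psi_i(s_i)+\sum_e\psi_e(s_e)\Big),\qquad|\psi_e|\le w_e.
\]
As in \cite{LPS}, the buyer's value $v(S)$ is a function of the types $(t_i)_{i\in S}$. Every realization of $v$ is monotone and subadditive, with $v(\emptyset)=0$. Additive buyers have $v(S)=\sum_{i\in S}v(i)$, and unit-demand buyers have $v(S)=\max_{i\in S}v(i)$. A mechanism is a menu of lotteries over sets, with nonnegative prices, that includes the empty set for free. The buyer picks an option of maximum expected utility, breaking ties in the seller's favor.

We write $V=v([n])$, so that $\Pr[V\ge x]\le\BRev/x$, and we assume $\BRev>0$. If $Z\ge0$ satisfies $\Pr[Z\ge x]\le r/x$ for all $x>0$, then integration gives
\begin{equation}\label{eq:core}
\E[\min\{Z,Hr\}]\le(1+\ln H)\,r\qquad\text{for }H\ge1.
\end{equation}

For an event $A$ and a set of items $B$, let $\Rev_B(A)$ be the supremum of $\E[\text{payment}\cdot\ind_A]$ over menus that sell only items of $B$. Put $\Rev(A)=\Rev_{[n]}(A)$. This quantity is subadditive in $A$ and is at most $\E[V\ind_A]$. The next lemma holds for every distribution over monotone subadditive valuations. We state it for the distribution conditioned on $A$.

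\begin{lemma}[{\cite[Section 2.3]{LPS}}]\label{lem:marginal}
$\Rev(A)\le2\,\Rev_B(A)+2\,\E[v([n]\setminus B)\ind_A]$.
\end{lemma}

\subsection{Blocks and Cluster Swapping}

Let $c(S)$ be the total weight of the hyperedges that meet both $S$ and its complement.

\begin{definition}
For $\mu\in\{\lambda,\rho\}$ and $\theta\ge0$, the \emph{$(\mu,\theta)$-blocks} are the components of the graph of pairs with $\mu(i,j)>\theta$.
\end{definition}

Since $\lambda(i,l)\ge\min\{\lambda(i,j),\lambda(j,l)\}$, all pairs within a $(\lambda,\theta)$-block have $\lambda(i,j)>\theta$. So for either choice of $\mu$, a block with $k\ge2$ items forces $\mu_k>\theta$. The following fact is essentially the existence of a Gomory--Hu tree \cite{GH}. Appendix~\ref{app:order} has a short proof.

\begin{lemma}\label{lem:order}
The $(\lambda,\theta)$-blocks can be ordered as $B_1,B_2,\dots$ so that each $B_j$ lies in a set $S_j$ that has $c(S_j)\le\theta$ and is disjoint from all earlier blocks.
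\end{lemma}

For percolation we use two samples. The \emph{clusters} of an edge set $O$ are the components of $([n],O)$.

\begin{lemma}\label{lem:swap}
Let $t,t'$ be independent samples of an MRF on $G/4$. There is a random edge set $O$ with the following properties.
\begin{enumerate}
\item[(a)] Given $(t,t')$, edges are absent from $O$ independently, each with probability at least $e^{-w_e}$.
\item[(b)] Given $O$, exchanging $t$ and $t'$ on any union of clusters preserves the law of $(t,t')$.
\end{enumerate}
Consequently, $\Pr[t_i=a,\,t_j=b]\le e^{\rho(i,j)}\Pr[t_i=a]\Pr[t_j=b]$ for all $i\ne j$ and all $a,b$.
\end{lemma}

\begin{proof}
Let $F_e=\exp(\psi_e(t_e)+\psi_e(t'_e)+w_e/2)\in[1,e^{w_e}]$. Given $(t,t')$, put each $e$ in $O$ independently with probability $1-1/F_e$. This gives (a). The probability of a triple $(t,t',O)$ is proportional to
\[
\prod_i e^{\psi_i(t_i)+\psi_i(t_i')}\prod_{e\in O}(F_e-1).
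\]
Each factor involves one cluster and is symmetric in the two samples, which gives (b). Finally, let $E$ be the event that $i$ and $j$ lie in different clusters. Using (a), and then swapping on the cluster of $j$,
\[
e^{-\rho(i,j)}\Pr[t_i=a,t_j=b]\le\Pr[t_i=a,t_j=b,E]=\Pr[t_i=a,t'_j=b,E]\le\Pr[t_i=a]\Pr[t_j=b].\qedhere
\]
\end{proof}

\subsection{A Large Value Lies in One Block}

Given a partition into blocks, let $W=\min_B v([n]\setminus B)$ be the value left after removing the best block. The tail of $V$ may decay as slowly as $1/x$. We show that the tail of $W$ decays as $1/x^2$, in the spirit of Hoffmann-J{\o}rgensen's inequality for independent sums \cite{HJ}.

\begin{lemma}\label{lem:oneblock}
The following hold for all $x>0$.
\begin{enumerate}
\item[(a)] For a subadditive buyer on $G$ and the $(\lambda,\theta)$-blocks, $\Pr[W\ge x]\le(4e^{4\theta}\BRev/x)^2$.
\item[(b)] For an additive or unit-demand buyer on $G/4$ and the $(\rho,\theta)$-blocks of $G$, $\Pr[W\ge x]\le(100e^{4\theta}\BRev/x)^2$.
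\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (a)]
Order the blocks by Lemma~\ref{lem:order}, and let $m=\lceil e^{4\theta}\rceil$. Given the types outside $S_i$, the law of the types in $S_i$ is pointwise within a factor $e^{2\theta}$ of the fixed law obtained by deleting the cut edges. Averaging, the laws of $t_{B_i}$ under any two conditionings of the earlier blocks are pointwise within a factor $m$ of each other.

Write $B_{\le j}$ and $B_{>j}$ for the corresponding unions of blocks. We claim that
\begin{equation}\label{eq:future}
\Pr[v(B_{>j})\ge x\mid t_{B_{\le j}}]\le m^2\,\BRev/x.
\end{equation}
We adapt the coupling of \cite[Section 4.2]{LPS}. Let $t$ have the conditional law, and build an unconditional sample $t'$ alongside it. First draw $t'$ on $B_{\le j}$ from its marginal law. For each $i>j$ in turn, let $\nu$ and $\nu'$ be the laws of $t_{B_i}$ and $t'_{B_i}$ given their own earlier blocks, so $\nu'\ge\nu/m$. Draw $t_{B_i}\sim\nu$, and give $B_i$ an independent uniform color in $[m]$. If the color is $1$, set $t'_{B_i}=t_{B_i}$. Otherwise draw $t'_{B_i}$ from $(\nu'-\nu/m)/(1-1/m)$.

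Then $t'$ has the law of the MRF and agrees with $t$ on the blocks of color $1$. So the union of these blocks has value at least $x/m$ with probability at most $m\,\BRev/x$. The colors are independent of $t$, so the same holds for each color. If $v(B_{>j})\ge x$, some color has value at least $x/m$. A union bound proves \eqref{eq:future}.

Now let $\tau$ be the first $j$ with $v(B_{\le j})\ge x$. It exists with probability at most $\BRev/x$. If $W\ge2x$, then $\tau$ exists and $v(B_{>\tau})\ge W-v(B_{\le\tau-1})\ge x$. The event $\tau=j$ depends only on $t_{B_{\le j}}$, so \eqref{eq:future} gives $\Pr[W\ge2x]\le(m\,\BRev/x)^2$. Finally, $m\le2e^{4\theta}$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $(t,t',O)$ from Lemma~\ref{lem:swap}, with $v$ the valuation of $t$. Put $u=e^{-\theta}$ and $y=ux/5$. Call a cluster $C$ \emph{dominant} if $v([n]\setminus C)<y$. Condition on any $(t,t')$ with $W\ge x$. We claim that with probability at least $u/2$ no cluster is dominant.

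Suppose otherwise. Let $C$ be a dominant cluster, or $[n]$ if there is none. Two items $i,j$ of different blocks lie in different clusters with probability at least $u$, so $\Pr[i\notin C]+\Pr[j\notin C]>u/2$. Hence there is a block $B$ such that $\Pr[i\notin C]>u/4$ for all $i\notin B$. For additive or unit-demand $v$ this yields
\[
y\ge\E[v([n]\setminus C)]\ge\tfrac u4\,v([n]\setminus B)\ge\tfrac{ux}4,
\]
a contradiction.

If no cluster is dominant, there is a union $U$ of clusters such that both $U$ and its complement have value at least $y/3$. Indeed, a single cluster of value at least $y/3$ will do. If there is none, add clusters until the value first reaches $y/3$. It is then below $2y/3$, while $V\ge y$.

Now swap $t$ and $t'$ on each cluster independently with probability $1/2$. By subadditivity and symmetry, the unswapped part of $U$ has $v$-value at least $y/6$ with probability at least $1/2$. Independently, the same holds for the swapped part of $[n]\setminus U$. When both happen, both new samples value $[n]$ at $y/6$ or more. Unconditionally, the new samples are two independent copies of the MRF. Therefore $\frac u8\Pr[W\ge x]\le(6\,\BRev/y)^2$, that is, $\Pr[W\ge x]\le7200e^{3\theta}(\BRev/x)^2$.
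\end{proof}

We will use the lemma as follows. If $\Pr[W\ge x]\le(R/x)^2$ for all $x$, then every event $A$ satisfies
\begin{equation}\label{eq:W}
\E[W\ind_A]\le\int_0^\infty\min\{\Pr[A],\,R^2/x^2\}\,dx=2R\sqrt{\Pr[A]}.
\end{equation}

\subsection{Broadcasting a Symbol}

All our lower bounds use the following object.

\begin{definition}
Let $2\le k\le q$. A \emph{$(k,q)$-broadcast} consists of an MRF, a set $T$ of $k$ \emph{terminals}, and labels $\ell_i\in[q]$ for $i\in T$, where $\ell_i$ is a function of $t_i$. The label $\ell$ of one fixed terminal $o$ must satisfy $\Pr[\ell\ge j]=2^{1-j}$ for all $j\in[q]$. All labels must agree except with probability at most $4^{-q}$.
\end{definition}

Note that $\E[2^\ell]=q+1$.

\begin{lemma}\label{lem:broadcast}
Let $L\ge200$ and $2\le k\le q\le L/4$.
\begin{enumerate}
\item[(a)] If $G$ is cohesive and $\lambda_k\ge L$, there is a $(k,q)$-broadcast on $G$.
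\item[(b)] If $G$ is a graph with $\rho_k\ge L$, there is a $(k,q)$-broadcast on $\lceil\log_2q\rceil\,G$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we bound the probability of disagreement conditionally on each value of $t_o$. A vertex potential at $o$ then gives $\ell$ the required law without changing these conditional probabilities.

(a) Choose $T$ with pairwise connectivity at least $L$. We first find a connected subgraph $G'$ in which the terminals have pairwise connectivity at least $L/2$, and whose minimum cut $c'$ is at least $2\ln(nq)$. If $L\le n^4$, the component of $T$ works by cohesion. If $L>n^4$, delete all edges lighter than $\sqrt L$, whose total weight is less than $L/2$. The component of $T$ then has $c'\ge\sqrt L\ge\frac52\ln L\ge2\ln(nq)$.

Put a Potts model on $G'$: types lie in $[q]$ and serve as labels, and $\psi_e$ is $w_e$ if the ends of $e$ agree and $-w_e$ otherwise. Edges outside $G'$ get potential zero. For an assignment $s$ to $G'$, let $\partial s$ be the set of edges whose ends disagree. Fix $s_o$. By comparison with the constant assignment, $s$ has conditional probability at most $e^{-2w(\partial s)}$. If $s$ is not constant on $T$, then $w(\partial s)\ge L/2$. So disagreement has probability at most $e^{-L/2}\sum_se^{-w(\partial s)}$.

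By the fractional form of the tree packing theorem \cite{Tut,NW}, $G'$ has a random spanning tree $F$ with $\Pr[e\in F]\le2w_e/c'$ for every edge. Jensen's inequality gives
\[
\sum_se^{-w(\partial s)}\le\E_F\sum_se^{-\frac{c'}2|F\cap\partial s|}\le\big(1+(q-1)e^{-c'/2}\big)^{n-1}\le e.
\]
The error is thus at most $e^{1-L/2}\le4^{-q}$.

(b) Choose $T$ spanned by a tree of $k-1$ pairs with $\rho(i,j)\ge L$. Consider the Ising model $\sigma\in\{\pm1\}^n$ with $\psi_{ij}=w_{ij}\sigma_i\sigma_j$. It can be coupled with a random edge set on whose clusters $\sigma$ is constant, and this set stochastically dominates the one that keeps each $e$ independently with probability $\tanh w_e$ \cite[Chapters 1 and 3]{Gri}. Since $\tanh w\ge1-e^{-w}$, we get $\Pr[\sigma_i\ne\sigma_j]\le e^{-\rho(i,j)}$. By symmetry this also holds given $\sigma_o$.

Let $t$ consist of $b=\lceil\log_2q\rceil$ independent copies of $\sigma$. This is an MRF on $bG$. Define all labels by one surjection $\{\pm1\}^b\to[q]$. The error is at most $bke^{-L}\le q^2e^{-4q}\le4^{-q}$.
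\end{proof}

\section{Simple Mechanisms}

\subsection{\texorpdfstring{$\max\{\SRev,\BRev\}$ is $O(1+\lambda_2)$-approximate}{Simple mechanisms and connectivity}}

Fix a partition into blocks and an event $A$. Split $A$ into disjoint events $A_B$ according to the block $B$ that attains the minimum in $W$. Let $\beta_B=\max_{p>0}p\Pr[v(B)\ge p,\ A_B]$.

\begin{lemma}\label{lem:split}
If all blocks have at most $k$ items, then
\[
\Rev(A)\le2\sum_B\Rev_B(A_B)+2\,\E[W\ind_A]\qquad\text{and}\qquad\sum_B\beta_B\le2k\,\SRev+2\,\E[W\ind_A].
\]
In particular, if $k=1$, then $\Rev(A)\le4\,\SRev+6\,\E[W\ind_A]$.
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:marginal}, summed over the events $A_B$. For the second, let $p_B$ attain $\beta_B$, and price every item of $B$ at $p_B/(2k)$. Suppose that $A_B$ occurs and $v(B)\ge p_B$. Buying $B$ gives utility at least $p_B/2$. So either the buyer takes an item of $B$ and pays at least $p_B/(2k)$, or she gets this utility outside $B$, and then $W\ge p_B/2$. In both cases $p_B\le2k\cdot\text{payment}+2W$. Taking expectations proves the inequality. For a single item a posted price is optimal \cite{Mye}, so $\Rev_B(A_B)=\beta_B$ when $k=1$.
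\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The $(\lambda,\lambda_2)$-blocks are singletons. Let $H=(24e^{4\lambda_2})^2$ and $A=\{V>H\cdot\BRev\}$, so $\Pr[A]\le1/H$. Lemma~\ref{lem:oneblock}(a) and \eqref{eq:W} give $\E[W\ind_A]\le\BRev/3$. Bounding the complement of $A$ by \eqref{eq:core} and $A$ by Lemma~\ref{lem:split},
\[
\Rev\le(1+\ln H)\,\BRev+4\,\SRev+2\,\BRev\le(8\lambda_2+10)\,\BRev+4\,\SRev.\qedhere
\]
\end{proof}

\subsection{Using the Whole Profile}

The last proof charges $\BRev$ for each scale of values below $H\cdot\BRev$. A small block cannot yield that much at every scale. The reason is the following fact about the Euclidean Hausdorff distance $d_H$, proved in Appendix~\ref{app:convex}.

\begin{lemma}\label{lem:convex}
If $0\in K_0\subseteq\dots\subseteq K_N$ are compact convex subsets of the unit ball of $\R^d$, $d\ge2$, then $\sum_{j=1}^Nd_H(K_{j-1},K_j)\le8N^{(d-1)/(d+1)}$.
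\end{lemma}

\begin{lemma}\label{lem:screen}
Let $k\ge2$ and $N\ge1$ be integers. If $|B|\le k$ and $v(B)\le2^N$ on $A_B$, then
\[
\Rev_B(A_B)\le2\Pr[A_B]+64\,d_kN^{\alpha_k}\beta_B.
\]
\end{lemma}

\begin{proof}
Let $d=d_k$ and fix a menu, which we may take to be finite. We write the value of a lottery as $x\cdot z$, where $x\in[0,v(B)]^d$ describes the buyer and $z\in[0,1]^d$ the lottery. The coordinates are the nonempty subsets of $B$ for a subadditive buyer and the items of $B$ otherwise, padded with zeros. For a unit-demand buyer, we first keep only the chosen options, and replace each set that a type receives by her favorite item in it. This preserves her utility and makes her option no better for other types.

Let $K_j$ be the convex hull of the lotteries priced at most $2^j$, and let $\delta_j=d_H(K_j,K_{j+2})$. Suppose the buyer chooses $z$ at a price in $(2^{j+1},2^{j+2}]$, where $0\le j\le N-2$. Then $x\cdot(z-z')\ge2^j$ for all $z'\in K_j$. Taking $z'$ nearest to $z$ gives $\sqrt d\,v(B)\,\delta_j\ge2^j$. This happens together with $A_B$ with probability at most $\sqrt d\,\delta_j\beta_B/2^j$. So these prices contribute at most $4\sqrt d\,\delta_j\beta_B$.

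Apply Lemma~\ref{lem:convex} to the sets $K_j/\sqrt d$, separately for even and odd $j$. It gives $\sum_j\delta_j\le16\sqrt d\,N^{\alpha_k}$. The remaining prices are at most $2$ and contribute at most $2\Pr[A_B]$.
\end{proof}

\begin{proof}[Proof of the revenue upper bounds in Theorems~\ref{thm:gap} and~\ref{thm:perc}]
Let $\mu$ be $\lambda$ or $\rho$, respectively, and normalize $\max\{\SRev,\BRev\}=1$. For an event $A\subseteq\{V>e^s\}$ we use the $(\mu,s/8)$-blocks. Lemma~\ref{lem:oneblock} and \eqref{eq:W} then give
\[
\E[W\ind_A]\le200\,e^{s/2}e^{-s/2}=200.
\]
Let $s^*$ be the least power of two that is at least $\max\{1,8\mu_2\}$. The event $V\le e$ contributes $O(1)$ to the revenue. So does $V>e^{s^*}$, by Lemma~\ref{lem:split}, because its blocks are singletons.

It remains to treat $A_s=\{e^s<V\le e^{2s}\}$ for the powers of two $1\le s<s^*$. Let $k=k(s)\ge2$ be the largest index with $s<8\mu_k$. All blocks have at most $k$ items, and $V\le2^{3s}$ on $A_s$. Lemmas~\ref{lem:split} and~\ref{lem:screen} give the first bound below, and \eqref{eq:core} gives the second:
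\[
\Rev(A_s)=O(d_k^2\,s^{\alpha_k}),\qquad \Rev(A_s)\le1+2s.
\]
When $d_k\le\Lambda(\mu)$ we use the first bound. Since $\alpha_k\ge1/3$, the scales with a given $k$ form a geometric sum of size $O(\Lambda^2\mu_k^{\alpha_k})$. There are at most $\Lambda$ such $k$, for a total of $O(\Lambda^3\Phi)$.

When $d_k>\Lambda(\mu)$ we have $d_k>\ln(3+\mu_2)$, so $s^{1-\alpha_k}\le(8\mu_2)^{2/(d_k+1)}=O(1)$. Each such scale therefore has $s=O(\mu_k^{\alpha_k})=O(\Phi)$. These scales are distinct powers of two, so the second bound sums to $O(\Phi)$.
\end{proof}

\subsection{A Matching Gap}

\begin{lemma}\label{lem:hardmenu}
If a graph $G$ carries a $(k,q)$-broadcast, then $\Gap(G)\ge q^{\alpha_k}/(576\,d_k^5)$ for each of the three classes of buyers.
\end{lemma}

\begin{proof}
Following \cite{BCKW,HN}, we construct a sequence of valuations, each of which values its own lottery noticeably more than all earlier ones.

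\medskip
\noindent\textbf{Valuations and Lotteries.} Let $d=d_k$. Index $\R^d$ by the nonempty sets $S\subseteq T$ for a subadditive buyer, and by the singletons otherwise. Put $x^\circ_S=k+|S|$ and $z^\circ_S=1/(2d)$. Every $x$ with $\|x-x^\circ\|\le1/2$ defines a valuation on $T$ in the given class. In the subadditive case this is because $x_S$ is monotone in $S$, and all coordinates lie in $[k+\frac12,2k+\frac12]$. The value of $T$ is at most $3d^2$. Every $z$ with $\|z-z^\circ\|\le1/(2d)$ is nonnegative with sum at most $1$. It defines a lottery that gives $S$ with probability $z_S$, and this lottery has value $x\cdot z$.

Let $N=\lceil q^{1/(d+1)}\rceil$. Choose $q$ distinct pairs $(h_j,y_j)$, with $h_1\le\dots\le h_q$, such that
\[
h_j\in\tfrac1{N^2}\{1,\dots,N^2\},\qquad y_j\in\tfrac1{2N\sqrt d}\{1,\dots,N\}^{d-1}.
\]
Let $a=\|x^\circ\|\ge2$. In an orthonormal basis whose first vector is $x^\circ/a$, define
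\[
x_j=(a,\ y_j),\qquad z_j=z^\circ+\frac1{2d}\Big(\frac{h_j-\|y_j\|^2/2}{a},\ y_j\Big).
\]
These lie in the two balls above, since $\|y_j\|\le1/2$. For $i<j$,
\[
x_j\cdot(z_j-z_i)=\frac1{2d}\Big(h_j-h_i+\frac{\|y_j-y_i\|^2}2\Big)\ge\delta:=\frac1{16d^2N^2}.
\]
Also $x_j\cdot z_j\ge x_j\cdot z^\circ>1$. Let $v_j$ be the valuation given by $(2^j/\delta)x_j$, and offer each $z_j$ at price $2^j$. Then $v_j$ strictly prefers option $j$ to every cheaper option, so it pays at least $2^j$. Moreover $v_j(T)\le2^jQ$, where $Q=3d^2/\delta\le192\,d^4q^{2/(d+1)}$.

\medskip
\noindent\textbf{The MRF Buyer.} Define $v(S)=\max_jv_j(\{i\in S\cap T:\ell_i=j\})$, with a sum instead of the maximum for an additive buyer. This valuation is in the required class, and $v(S)$ depends only on the types in $S$. When the labels agree, it equals $v_\ell$ on $T$. Hence $\Rev\ge\E[2^\ell]-2^q4^{-q}\ge q$.

On the other hand, we always have $V\le k2^qQ$, so $\BRev\le2Q+k2^qQ\cdot4^{-q}\le3Q$. Under item pricing, only terminals are bought at a positive price, and a terminal priced at $p$ sells only if $V\ge p$. Thus $\SRev\le k\,\BRev$, and the gap is at least $q/(3kQ)$.
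\end{proof}

\begin{proof}[Proof of the revenue lower bounds in Theorems~\ref{thm:gap} and~\ref{thm:perc}]
Let $\mu$ be $\lambda$ or $\rho$, let $k$ attain the maximum in $\Phi(\mu)$, and put $L=\mu_k$. The gap is at least $1$, so we may assume $L\ge200$. Let $k'$ be the smaller of $k$ and the least integer $j\ge2$ with $d_j\ge\ln L$. Then
\[
\mu_{k'}\ge L,\qquad L^{\alpha_{k'}}\ge e^{-2}L^{\alpha_k},\qquad k'\le d_{k'}\le2\ln L+1\le q:=\lfloor L/4\rfloor.
\]
In particular $d_{k'}\le3\Lambda(\mu)$. Apply Lemmas~\ref{lem:broadcast} and~\ref{lem:hardmenu} to $(k',q)$.
\end{proof}

\section{Prophet Inequalities}

An instance consists of an MRF on $G$, values $X_i=g_i(t_i)\ge0$, and a fixed arrival order. As in \cite{LPS}, the algorithm knows the instance and observes the values $X_i$. Let $M=\max_iX_i$, and let $\ALG$ be the expected reward of the best online algorithm.

\subsection{\texorpdfstring{An $O(1+\kappa)$-competitive Algorithm}{The algorithm}}

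It suffices to use one threshold on one fixed subset of the items.

\begin{lemma}\label{lem:stop}
Let $K\ge1$, and let $[n]$ be partitioned into blocks of at most $k$ items. Suppose that $\Pr[t_i=a,t_j=b]\le K\Pr[t_i=a]\Pr[t_j=b]$ for all $a,b$ whenever $i,j$ lie in different blocks. Then $\E[M]\le(\ln K+2k+3)\,\ALG$.
\end{lemma}

\begin{proof}
Let $r=\max_xx\Pr[M\ge x]$, which we may assume is positive, and let $H=3Kr$. A single threshold earns at least $r$. So \eqref{eq:core} gives $\E[\min\{M,H\}]\le(3+\ln K)\ALG$.

Split $[n]$ into at most $k$ sets, each having at most one item from each block. Fix one such set $U$. Let $Z$ count the $i\in U$ with $X_i>H$, and let $z=\E[Z]$. Then $\E[Z^2]\le z+Kz^2$, so by Cauchy--Schwarz,
\[
\frac z{1+Kz}\le\Pr[Z>0]\le\frac rH=\frac1{3K}.
\]
Hence $Kz\le1/2$. For $i\in U$, given any value of $t_i$, another item of $U$ exceeds $H$ with probability at most $Kz$. Accepting the first item of $U$ above $H$ thus earns at least $\frac12\sum_{i\in U}\E[X_i\ind_{X_i>H}]$. Summing over the sets $U$ gives $\E[M\ind_{M>H}]\le2k\,\ALG$.
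\end{proof}

\begin{proof}[Proof of the prophet upper bounds in Theorems~\ref{thm:prophet} and~\ref{thm:perc}]
Let $\mu$ be $\lambda$ or $\rho$, and let $\kappa=\kappa(\mu)$. A $(\mu,\kappa)$-block with $k\ge2$ items has $\mu_k>\kappa\ge\min\{k,\mu_k\}$, so $k\le\kappa$. All blocks therefore have at most $1+\kappa$ items. For $\mu=\rho$ and an MRF on $G/4$, Lemma~\ref{lem:swap} lets us take $K=e^\kappa$ in Lemma~\ref{lem:stop}. For $\mu=\lambda$ and an MRF on $G$, apply Lemma~\ref{lem:swap} to $4G$. Its function $\rho$ is at most $4\lambda$, so we can take $K=e^{4\kappa}$.
\end{proof}

\subsection{\texorpdfstring{Every Algorithm Loses $\Omega(\kappa)$}{The lower bound}}

\begin{proof}[Proof of the prophet lower bounds in Theorems~\ref{thm:prophet} and~\ref{thm:perc}]
We may assume $L:=\kappa(\mu)\ge200$. Put $q=\lfloor L/4\rfloor$. Then $\mu_q\ge L$, so Lemma~\ref{lem:broadcast} gives a $(q,q)$-broadcast on $G$ or on $\gamma G$, respectively. We use it to embed the classical martingale example \cite{HK}.

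Number the terminals $1,\dots,q$ and let them arrive in this order, with values $X_j=2^j\ind_{\ell_j\ge j}$. All other items have value $0$. Except with probability $4^{-q}$, the terminal values equal $X_j'=2^j\ind_{\ell\ge j}$. The sequence $X'$ is a martingale of mean $2$, so no algorithm earns more than $2$ on it. Its expected maximum is $\E[2^\ell]=q+1$. All values are at most $2^q$, so passing from $X'$ to $X$ changes either quantity by at most $1$. The ratio is at least $q/3$.
\end{proof}

\subsection{Logarithmic Cuts Are Necessary}

\begin{proof}[Proof of the last statement of Theorem~\ref{thm:prophet}]
For $h\ge3$, replace each edge of the complete graph $K_h$ by a path of $h^3$ edges, each of weight $\frac12\ln h$. The resulting graph $G$ has $h\le n\le h^5$ vertices, and every nontrivial cut has weight at least $\ln h\ge\frac15\ln n$. The $h$ original vertices have pairwise connectivity $\frac12(h-1)\ln h$, so $\kappa(\lambda)=\Omega(n^{1/5})$.

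Percolation on $4G$ deletes each edge with probability $h^{-2}$. A subdividing vertex is isolated with probability $h^{-4}$. A whole path survives with probability at most $e^{-h}$, so an original vertex is cut off from all other original vertices with probability at least $1/2$. Thus $4G$ has $\rho_2\le4\ln h$, and Theorem~\ref{thm:perc} gives $\PI(G)=O(\log n)$.
\end{proof}

\begin{thebibliography}{CGLW21}\small

\bibitem[BCKW15]{BCKW} P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing lotteries. \emph{J. Economic Theory}, 2015.

\bibitem[Ber93]{vdB} J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.}, 1993.

\bibitem[BILW20]{BILW} M. Babaioff, N. Immorlica, B. Lucier, and S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. \emph{J. ACM}, 2020.

\bibitem[CFJ+26]{CFJ} J. Correa, M. Fichtl, R. Jlibene, R. Laraki, V. Livanos, K. Schewior, and V. Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887, 2026.

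\bibitem[CGLW21]{CGLW} I. Caragiannis, N. Gravin, P. Lu, and Z. Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. \emph{WINE}, 2021.

\bibitem[CMS15]{CMS} S. Chawla, D. Malec, and B. Sivan. The power of randomness in Bayesian optimal mechanism design. \emph{Games and Economic Behavior}, 2015.

\bibitem[CO21]{CO} Y. Cai and A. Oikonomou. On simple mechanisms for dependent items. \emph{EC}, 2021.

\bibitem[Dud74]{Dud} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approximation Theory}, 1974.

\bibitem[GGPS25]{GGPS} Z. Gao, E. Gergatsouli, K. Patton, and S. Singla. Online combinatorial optimization with graphical dependencies. arXiv:2507.16031, 2025.

\bibitem[GH61]{GH} R. E. Gomory and T. C. Hu. Multi-terminal network flows. \emph{J. SIAM}, 1961.

\bibitem[Gri06]{Gri} G. Grimmett. \emph{The Random-Cluster Model}. Springer, 2006.

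\bibitem[HK92]{HK} T. P. Hill and R. P. Kertz. A survey of prophet inequalities in optimal stopping theory. \emph{Contemporary Mathematics}, 1992.

\bibitem[HN19]{HN} S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{J. Economic Theory}, 2019.

\bibitem[Hof74]{HJ} J. Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Mathematica}, 1974.

\bibitem[LPS24]{LPS} V. Livanos, K. Patton, and S. Singla. Improved mechanisms and prophet inequalities for graphical dependencies. arXiv:2406.05077, 2024.

\bibitem[Mye81]{Mye} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 1981.

\bibitem[Nas61]{NW} C. St.\ J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.}, 1961.

\bibitem[RW18]{RW} A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. \emph{ACM Trans. Economics and Computation}, 2018.

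\bibitem[Sam84]{SC} E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability}, 1984.

\bibitem[She05]{She} S. Sheffield. Random surfaces. \emph{Ast\'erisque} 304, 2005.

\bibitem[Tut61]{Tut} W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{J. London Math. Soc.}, 1961.

\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

We build the order from the end, and take $S_1=[n]$. It suffices to show that if $U$ is a union of at least two blocks, then some set $S$ with $c(S)\le\theta$ meets $U$ in exactly one block.

Consider all triples $(a,b,S)$ in which $a,b\in U$ lie in different blocks and $S$ is a minimum cut with $a\in S$ and $b\notin S$. Choose one that minimizes $|S\cap U|$. Since $c(S)\le\theta$, the cut splits no block. Suppose that $S\cap U$ contains an item $a'$ outside the block of $a$. Let $X$ be a minimum cut between $a$ and $a'$, complemented if necessary so that $b\notin X$. Then $X\cup S$ separates $a$ from $b$, and $X\cap S$ separates $a$ from $a'$. By submodularity of the cut function,
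\[
c(X\cap S)\le c(X)+c(S)-c(X\cup S)\le c(X).
\]
So $X\cap S$ is a minimum cut between $a$ and $a'$. It has fewer items of $U$ than $S$ does, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

We thicken the sets by a ball and count caps, a standard device in convex approximation (compare \cite{Dud}). Let $D$ be the unit ball, let $\omega_d$ be its volume, and let $\delta_j=d_H(K_{j-1},K_j)\le1$. There are a unit vector $u$ and a point $y\in K_j$ with $u\cdot y=\max_{z\in K_{j-1}}u\cdot z+\delta_j$. The cap $\{y+z:z\in D,\ u\cdot z>1-\delta_j\}$ lies in $K_j+D$ and is disjoint from $K_{j-1}+D$. It contains a cone of height $\delta_j$ and base radius $\sqrt{\delta_j}$, so its volume is at least $\omega_{d-1}\delta_j^{(d+1)/2}/d$.

These caps are disjoint subsets of $2D$, and $\omega_d\le2\omega_{d-1}$. Hence $\sum_j\delta_j^{(d+1)/2}\le d\,2^{d+1}$. H\"older's inequality now gives
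\[
\sum_j\delta_j\le N^{\frac{d-1}{d+1}}\big(d\,2^{d+1}\big)^{\frac2{d+1}}\le8N^{\frac{d-1}{d+1}},
\]
as claimed. \qed

\end{document}
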